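\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\title{Closing of the spectral gap in a non-equilibrium network of introverts and extroverts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a preferred degree network of $N$ extroverts and $N+\Delta$ introverts, whose dynamics violates detailed balance and whose stationary distribution is unknown. We assume that $\Delta/\sqrt N\to\delta\ge0$, and that introverts and extroverts prefer about $pN$ and $(2-p')N$ links, where $p,p'>0$ and $p+p'<1$. We prove that, in the steady state, the adjacency eigenvalues of order one have a density given by an explicit cubic equation. At $\delta=0$ this density has the gap $(-1,0)$ of a random split graph. The gap moves as $\delta$ grows, and it closes with a cube-root cusp at $\delta_c=3\sqrt{6(2-p)/p}\,/(5+6p-2p^2)$. For $\delta<\delta_c$, any compact subset of the open gap is free of eigenvalues with probability tending to one. The proof follows the resolvent along the dynamics of the network itself.
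\end{abstract}

\section{Introduction}

Most results on the spectra of large random matrices start from a known distribution, such as one with independent entries~\cite{Wigner,AEK}. Many networks of statistical physics are specified in another way. Rules for adding and cutting links are given, and the ensemble is the stationary state of these rules. When detailed balance fails, there is usually no formula for this state.

Preferred degree networks are a basic example~\cite{PZ,LJSZ,BDZ}. Each individual adds a link when it has too few and cuts one when it has too many. In the limit of extreme introverts and extroverts (XIE), detailed balance is restored and the stationary network is a split graph, with remarkable fluctuations when the groups have equal size~\cite{LSZ,BLSZ,ZZEB}. This led Bassler and Zia~\cite{BZ} to study split graphs with independent cross-links, and to discover a gap between $-1$ and $0$ in their spectrum. Their argument uses the fact that one group has no internal links and the other has all of them. They ended by asking what the spectrum looks like for generic preferred degrees, where this structure is lost and the ensemble is unknown.

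Here we answer that question, in the part of the spectrum where the gap lies, for dense networks with well separated preferences and nearly equal groups. There is a set $E$ of $N$ extroverts and a set $I$ of $N_I=N+\Delta$ introverts, $n=2N+\Delta$ individuals in all. Their preferred degrees $\kappa_E$ and $\kappa_I$ are not integers. Each individual acts at rate one. If its degree exceeds its preferred degree, it cuts a uniformly chosen link. Otherwise it adds a link to a uniformly chosen non-neighbour. This is the basic rule of~\cite[Section 2]{BDZ}, in continuous time. We assume throughout that, as $N\to\infty$,
\begin{equation}\label{regime}
\frac{\kappa_I}{N}\to p,\qquad \frac{\kappa_E}{N}\to2-p',\qquad \frac{\Delta}{\sqrt N}\to\delta,\qquad p,p'>0,\quad p+p'<1 .
\end{equation}

Let $A$ be the adjacency matrix, $f_\times$ the fraction of I-E pairs that are linked, and $Y$ the number of I-I links. For $\delta\ge0$ put
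\[
a=\delta\sqrt{p(1-p)},\qquad b=\frac{a}{2(1-p)(2-p)} .
\]
For real $\lambda$, let $w$ be the root with positive imaginary part of
\begin{equation}\label{cubic}
bw^3+\lambda w^2+aw+\lambda+1=0,
\end{equation}
and define
\begin{equation}\label{rho}
\rho(\lambda)=\frac{\Im(w-1/w)}{\pi\sqrt{f_\times(1-f_\times)}} .
\end{equation}
If there is no such root, set $\rho(\lambda)=0$. Finally, let
\begin{equation}\label{crit}
\delta_c=\frac{3\sqrt{6(2-p)/p}}{5+6p-2p^2},\qquad \lambda_c=-\frac{9}{5+6p-2p^2}.
\end{equation}

\begin{theorem}
Assume \eqref{regime} with $0\le\delta<\infty$, and draw $A$ from any stationary distribution. All limits below hold in probability.
\begin{enumerate}
\item[(a)] We have $Y/N^{3/2}\to p\delta/(4(2-p))$. If $\delta>0$, then $f_\times\to p$. If $\delta=0$, the distance from $f_\times$ to $[p,1-p']$ tends to zero.
\item[(b)] For every bounded interval $\mathcal I$,
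\[
N^{-1/2}\,\#\{\text{eigenvalues of }A\text{ in }\mathcal I\}-\int_{\mathcal I}\rho(\lambda)\,d\lambda\to0 .
\]
\item[(c)] If $\delta<\delta_c$, the support of $\rho$ has exactly one gap $(\lambda_-,\lambda_+)$. For every compact subset of this gap, the probability that it contains an eigenvalue of $A$ tends to zero.
\item[(d)] If $\delta=\delta_c$, then $\rho$ vanishes only at $\lambda_c$, near which it is of order $|\lambda-\lambda_c|^{1/3}$. If $\delta>\delta_c$, then $\rho$ is positive everywhere.
\end{enumerate}
\end{theorem}

Exchanging links with non-links exchanges the two groups. We will see that (b)--(d) therefore hold for $\delta<0$ too, with $(p,\delta,\lambda)$ replaced by $(p',|\delta|,-1-\lambda)$.

At $\delta=0$ the gap is $(-1,0)$, and outside it
\[
\rho(\lambda)=\frac{|2\lambda+1|}{\pi\sqrt{f_\times(1-f_\times)\,\lambda(\lambda+1)}} .
\]
This is the central part of the density in~\cite{BZ}, evaluated at the current value of $f_\times$. For $\delta>0$, the excess introverts push the density of links down until some introverts fall below their preferred degree. These add links, partly to other introverts. Such links make up only a fraction of order $N^{-1/2}$ of the network, but they are enough to close the gap. For $p=1/2$ this happens at $\delta_c=6\sqrt2/5$ and $\lambda_c=-6/5$, outside the original gap.

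Cube-root cusps are familiar for matrices with independent entries~\cite{BH,AEK}. The closing of a chiral gap by noise in the diagonal blocks is also known, from the random matrix model of the Wilson Dirac operator~\cite{DSV}. Our task is to establish such behaviour with no independence and no formula for the measure. We use the random characteristics of von Soosten and Warzel~\cite{vSW}. Characteristics have been applied to spectral edges by Adhikari and Huang~\cite{AH}, and to a jump process for Erd\H{o}s--R\'enyi graphs by Henheik and Knowles~\cite{HK}. Here the process is the network dynamics, in which each rate depends discontinuously on entire rows of $A$. We also borrow the use of high resolvent moments to exclude outliers (see~\cite{BBvH}), the averaging of fast variables by a small corrector (see~\cite{EK}), and Tanaka's monotonicity argument for reflected processes~\cite{Tanaka}.

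Section 2 analyses the cubic, states the estimates that we need on degrees, and derives the spectrum from them. Section 3 gives a summary and open questions. The estimates on degrees are proved in the Appendix.

\section{Results}

\subsection{The cubic equation}\label{s:cubic}

Equation \eqref{cubic} says that $\lambda=\zeta(w)$, where
\begin{equation}\label{zeta}
\zeta(w)=-\frac{1+aw+bw^3}{1+w^2}.
\end{equation}
If $\delta=0$, then $\zeta$ increases from $-1$ to $0$ on $(w_-,w_+)=(0,\infty)$.

Let $\delta>0$ and $r=b/a$. Then $r>1/4$, and
\[
(1+w^2)^2\zeta'(w)=2w-a\,[1+(3r-1)w^2+rw^4].
\]
The bracket is positive for real $w$. Hence $\zeta'(w)>0$ exactly when $w>0$ and
\[
1/w+(3r-1)w+rw^3<2/a .
\]
The left side is strictly convex for $w>0$, with its minimum at $w_c=(3r)^{-1/2}$. So the solutions form an interval $(w_-,w_+)$, which is non-empty exactly when $a<3\sqrt{3r}/(9r-1)$. This is the condition $\delta<\delta_c$.

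On the real line, $\zeta$ runs from $+\infty$ to $-\infty$. For $\delta<\delta_c$, all roots of \eqref{cubic} are therefore real exactly when $\lambda\in[\lambda_-,\lambda_+]$, where $\lambda_\pm=\zeta(w_\pm)$. For $\delta>\delta_c$ there is always a pair of non-real roots. For $\delta=\delta_c$ the only exception is $\lambda=\zeta(w_c)=-9r/(9r-1)=\lambda_c$, where the root is triple. This proves (d) and the first assertion of (c).

\subsection{Degrees in the steady state}\label{s:deg}

We run the stationary process for all real times and study $A$ at time $0$. Let $k_i$ be the degree of $i$ and $\kappa_i$ its preferred degree. Put
\[
\alpha_i=\frac{1\{k_i<\kappa_i\}}{n-1-k_i},\qquad \beta_i=\frac{1\{k_i>\kappa_i\}}{k_i},\qquad \gamma_i=\alpha_i+\beta_i .
\]
Then $1/n\le\gamma_i\le C/N$. Here and below, $C$ and $c$ are positive constants independent of $N$. A pair $i\ne j$ flips at rate
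\[
r_{ij}=(1-A_{ij})(\alpha_i+\alpha_j)+A_{ij}(\beta_i+\beta_j)\le C/N ,
\]
and we set $r_{ii}=0$. Thus, with a matrix martingale $M$,
\begin{equation}\label{dA}
dA_{ij}=[\alpha_i+\alpha_j-(\gamma_i+\gamma_j)A_{ij}]\,dt+dM_{ij}\qquad(i\ne j).
\end{equation}

Martingales will be bounded by Freedman's inequality~\cite{Tropp}. If a martingale $\mathcal M$ of Hermitian $d\times d$ matrices starts at zero, has jumps of norm at most $R$ and has predictable quadratic variation $\langle\mathcal M\rangle$, then
\begin{equation}\label{freedman}
\mathbb P\big(\exists t:\ \|\mathcal M_t\|\ge x,\ \|\langle\mathcal M\rangle_t\|\le v\big)\le2d\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\end{equation}
The version for our jump processes follows from the one in~\cite{Tropp} by discretizing time.

Call an individual \emph{contrary} if it is an introvert with $k_i<\kappa_I$ or an extrovert with $k_i>\kappa_E$. Let $\chi_i$ be the indicator of this event. Let $m_I$ and $m_E$ count the contrary members of each group, and let $m=m_I+m_E$. The total number of links $L$ has drift $2m_I-2m_E-\Delta$.

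\begin{lemma}\label{l:few}
We have $\mathbb E\,m=O(|\Delta|+N^{1/4})$ and $\mathbb E\,Y\le CN\,\mathbb E\,m$. If $\delta>0$, then $\mathbb P(L/N^2>p+\frac12+\epsilon)\to0$ for every $\epsilon>0$.
\end{lemma}

Fix $L_*\in(p+\frac12,\frac32-p')$ and put
\[
T=200N\log N,\qquad f=L(-3T)/N^2-\tfrac12 .
\]
Let $X$ and $A_{II}$ be the I-E and I-I blocks of $A$, and let $d_i$ be the number of I-I links at $i\in I$. Write $J$ for a matrix of ones, and $P_I,P_E$ for the coordinate projections. Let $\Pi$ be the orthogonal projection onto the space $\mathcal V$ of vectors that sum to zero on each group. Given $\Theta\ge1$, the symbol $O^*(x)$ denotes a quantity bounded by $x(\Theta\log N)^C$.

\begin{lemma}\label{l:apriori}
Let $1\le\Theta\le N^{\epsilon_0}$, where $\epsilon_0>0$ is a small constant. Outside an event of probability $O(N^{-5})$, the following holds for every $t_1\in[-T,0]$. If $L(-3T)\le L_*N^2$ and $\int_{-3T}^{t_1}m\,dt\le\Theta N^{3/2}$, then for $-T\le s\le t\le t_1$, $i\in I$ and $j\in E$:
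\begin{enumerate}
\item[(i)] $fN\ge\kappa_I-O^*(\sqrt N)$, the extroverts form a clique, and none of them is contrary;
\item[(ii)] $k_i-fN$, $k_j-(1+f)N$ and $d_i$ are $O^*(\sqrt N)$;
\item[(iii)] $k_i\ge\kappa_I-O^*(1)$ and $\int_s^t\chi_i=O^*(\sqrt{1+t-s})$;
\item[(iv)] $\|X-fJ\|=O^*(\sqrt N)$, $\|\Pi A_{II}\Pi\|=O^*(N^{1/4})$ and $\|A_t-A_s\|=O^*(\sqrt{1+t-s})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:Y}
If $\delta>0$, then $f_\times\to p$ and $Y/N^{3/2}\to p\delta/(4(2-p))$ in probability.
\end{lemma}

For the rest of Section 2 we take $\Theta=\log^2N$. The integral condition of Lemma~\ref{l:apriori} then holds with high probability, meaning probability $1-o(1)$, by Lemma~\ref{l:few} and Markov's inequality.

We also work on the event $L(-3T)\le L_*N^2$. For $\delta>0$ this event has high probability. For $\delta=0$, if it fails, the complementary network satisfies a condition of the same kind. Since $f_\times=f+o(1)$ by (ii), the three lemmas give part (a) of the theorem.

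The complementary network has adjacency matrix $J-1-A$. So it remains to prove (b) and (c) on the stated event, for both $A$ and $A-J$. This covers all of $\delta=0$, and it also gives the assertion for $\delta<0$.

\subsection{Evolution of the resolvent}

We condition on the history up to time $-T$. Put
\[
\sigma^2=f(1-f),\qquad \gamma_I=\frac1{fN},\qquad \gamma_E=\frac1{(1-f)N},\qquad \theta_t=e^{2t/(\sigma^2N)},
\]
\[
\tau_t=\sigma\sqrt N(1-\theta_t),\qquad \eta_t=1+\tau_t,\qquad h_t=\frac1{\sqrt N\eta_t},\qquad \hat m=1+\frac m{\sqrt N}.
\]
The quantity $\eta_t$ is the spectral scale that we resolve at time $t$. It is comparable to $1+\min(|t|/\sqrt N,\sqrt N)$. Hence $c/N\le h\le N^{-1/2}$, and
\begin{equation}\label{ints}
\int_{-T}^0h\,dt=O(\log N),\qquad \int_{-T}^0\hat m\,h\,dt=O^*(1).
\end{equation}
The second bound holds with high probability by Lemma~\ref{l:few}. We stop all processes when this bound or a conclusion of Lemma~\ref{l:apriori} first fails.

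Let $\Gamma'=\diag(\gamma_i)-\gamma_IP_I-\gamma_EP_E$. By Lemma~\ref{l:apriori}, $\Gamma'_{ii}=O^*(N^{-3/2}+\chi_i/N)$. No E-E pair flips, and
\begin{equation}\label{rates}
\begin{aligned}
r_{ij}&=2/N+(\gamma_I-\gamma_E)(A_{ij}-f)+O^*(N^{-3/2}+\chi_i/N)&&(i\in I,\ j\in E),\\
r_{ij}&\le C(\chi_i+\chi_j+A_{ij})/N&&(i,j\in I).
\end{aligned}
\end{equation}

Set $\bar A=A+P_E$, so that $\|\bar A\Pi\|=O^*(\sqrt N)$. We remove the mean relaxation in \eqref{dA} by defining, on $\mathcal V$,
\[
H_t=S_t\Pi\bar A_t\Pi S_t,\qquad S_t=e^{\gamma_It}P_I+e^{\gamma_Et}P_E .
\]
The E-E block of $H$ is zero. Its I-I block $D$ has norm $O^*(N^{1/4})$, and $\|H_{-T}\|\le N^{-10}$. The projection $\Pi$ annihilates the matrix $(\alpha_i+\alpha_j)$ when applied on both sides. So the drift of $H$ is $\Pi B\Pi$, where
\[
B=-S\,[\,2\diag(\alpha_i)P_I+\Gamma'\bar A+\bar A\Gamma'\,]\,S .
\]

Let $Z_t$ be an adapted, absolutely continuous, complex symmetric matrix on $\mathcal V$. Put $G=(H-Z)^{-1}$, extended by zero to $\mathcal V^\perp$, and suppose that $\Lambda=\max|G_{kl}|$ is small. A flip of $ij$ adds $\Pi UKU^T\Pi$ to $H$, where $U=(e_i,e_j)$ and $K=\pm S_{ii}S_{jj}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. It changes $G$ by
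\begin{equation}\label{jump}
-GUK'U^TG,\qquad K'=K(1+U^TGUK)^{-1}=K-KU^TGUK+O(\Lambda^2).
\end{equation}
Write $\tilde r_{ij}=S_{ii}^2S_{jj}^2r_{ij}$ and sum over the pairs. We find that the drift of $G$ is $GRG$, where
\begin{equation}\label{R}
R=\dot Z-B+\diag\Big(\sum_j\tilde r_{ij}G_{jj}\Big)+(\tilde r_{ij}G_{ij})_{ij}+O(\Lambda^2).
\end{equation}
The last term is bounded in operator norm.

We mostly take $Z=z_IP_I+z_EP_E$. Put $g_I=N^{-1}\Tr P_IG$ and $g_E=N^{-1}\Tr P_EG$. A \emph{characteristic} is a solution of
\begin{equation}\label{char}
\dot z_I=-2\theta_t\,g_E,\qquad \dot z_E=-2\theta_t\,g_I .
\end{equation}
This choice cancels the contribution to \eqref{R} of the term $2/N$ in \eqref{rates}.

Fix a sufficiently small $\varepsilon>0$. Write $x\prec y$ if $|x|\le N^{C\varepsilon}y$ for large $N$, with $C$ an absolute constant. Call $Z$ \emph{admissible} at time $t$ if both components satisfy $\Im z\ge N^{-\varepsilon}\eta_t$ and $|z|\le N^{\varepsilon}\eta_t$. The identity $\Im G=G^*(\Im Z)G$ gives
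\begin{equation}\label{ward}
|Gv|^2\le\frac{\Im(v^*Gv)}{\min(\Im z_I,\Im z_E)} .
\end{equation}
So, if $Z$ is admissible and $\Lambda\prec N^{-1/2}$, then
\begin{equation}\label{basic}
\|G\|\prec1/\eta,\qquad |Ge_i|^2\prec h,\qquad \|G\|_2^2\prec Nh .
\end{equation}
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|\cdot\|_1$ will be the trace norm.

The operator norm of $R$ is too large to be useful, because the rates of a contrary individual are far from their usual values. However, such individuals are few, and each is contrary only briefly. The next lemma uses these two facts in turn. For constants $\mu_I,\mu_E$, we write $\mu_i$ for the one that belongs to the group of $i$.

\begin{lemma}\label{l:R}
Suppose that $Z_t$ is admissible and $\Lambda\prec N^{-1/2}$, from a time $t_0$ up to a stopping time.
\begin{enumerate}
\item[(i)] If $Z_t$ is a characteristic, then $\|GRG\|_1\prec\hat m\,h$.
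\item[(ii)] Suppose instead that, for constants $\mu_I,\mu_E\prec N^{-1/2}$,
\[
\frac1N\sum_j|G_{jj}-\mu_j|+|\dot z_I+2\theta\mu_E|+|\dot z_E+2\theta\mu_I|\prec N^{-5/8}.
\]
Then there is an adapted symmetric $\Xi_t$, with $\Xi_{t_0}=0$ and $\|\Xi\|\prec N^{-3/8}$, such that $\hat G=(H-Z+\Xi)^{-1}$ has drift $\hat G\hat R\hat G$ with $\|\hat R\|\prec N^{-5/8}$. Moreover $\hat G_{kl}-G_{kl}\prec N^{-7/8}$, and $\frac12|Gv|\le|\hat Gv|\le2|Gv|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Subtract $2/N$ from the rates of the cross pairs. By \eqref{rates}, what is left of $(r_{ij})$ is the sum of a matrix of norm $O^*(N^{-1/2})$ and a matrix whose entries have absolute sum $O^*(\sqrt N+m)$. Hence the diagonal matrix $\dot Z+\diag(\sum_j\tilde r_{ij}G_{jj})$ has trace norm $\prec\hat m$. So does $\diag(\alpha_i)P_I$. By \eqref{basic}, these terms contribute $\prec\hat mh$.

The last two terms of \eqref{R} contribute at most $C(\|G\|/N+\Lambda^2)\|G\|_2^2\prec h$.

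For the terms with $\Gamma'$, note that
\[
S\bar ASG=\Pi+ZG+(1-\Pi)S\bar A\Pi SG .
\]
Since $|(1-\Pi)e_i|\le CN^{-1/2}$, every row of this matrix has length $\prec1$. These terms therefore contribute $\prec\sum_i|\Gamma'_{ii}||Ge_i|\prec\hat mN^{-1/2}h^{1/2}\le C\hat mh$.

(ii) Let $T_1=N^{1/4}$. We first show that
\begin{equation}\label{window}
\Big\|\int_s^t\Pi R\Pi\Big\|\prec N^{-3/8}\qquad\text{for }0\le t-s\le T_1 .
\end{equation}
Replacing $G_{jj}$ by $\mu_j$ in the diagonal term of \eqref{R} costs $\prec N^{-5/8}$ per unit time. By \eqref{rates}, the sum of $r_{ij}$ over $j$ in the other group is $2$, and the sum over the group of $i$ is $0$, both up to $O^*(N^{-1/2}+\chi_i+m/N)$. This error has integral $O^*(N^{1/8})$ by Lemma~\ref{l:apriori}(iii), and it is multiplied by $\mu_j$. So $\dot Z$ and the diagonal term together satisfy \eqref{window}.

The last two terms of \eqref{R}, and $\diag(\alpha_i)P_I$, have norm $\prec N^{-3/4}$. In the terms with $\Gamma'$, freeze $S\bar AS\Pi$ at time $s$. By Lemma~\ref{l:apriori}(iv), this changes the integral by $O^*(N^{-5/8})$. What remains is at most $O^*(\sqrt N)\|\int_s^t\Gamma'\|=O^*(N^{-3/8})$. This proves \eqref{window}.

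Now put
\[
\Xi_t=\int_{t_0}^te^{-(t-s)/T_1}\,\Pi R_s\Pi\,ds .
\]
Integrating by parts on blocks of length $T_1$ gives $\|\Xi\|\prec N^{-3/8}$. The comparisons between $\hat G$ and $G$ follow from $\hat G=(1+G\Xi)^{-1}G=G-G\Xi\hat G$ and \eqref{basic}. Finally, apply \eqref{R} to $Z-\Xi$, and use $\dot\Xi=\Pi R\Pi-\Xi/T_1$. On $\mathcal V$, this shows that $\hat R$ differs from $\Xi/T_1$ by $\prec N^{-7/8}$ in norm.
\end{proof}

\subsection{Behaviour along characteristics}

\begin{lemma}\label{l:cons}
With high probability, the following holds for every characteristic started at time $-T$, for as long as it stays admissible. With $\mu_I=-1/z_I(-T)$ and $\mu_E=-1/z_E(-T)$,
\begin{equation}\label{cons}
G_{kl}-\mu_k\delta_{kl}\prec N^{-5/8},\qquad \Tr DG+2e^{4\gamma_It}Y_t\,\mu_I^2\prec N^{3/8}.
\end{equation}
\end{lemma}

\begin{proof}
First fix the starting point, so that the characteristic is adapted. Stop it when admissibility fails by a factor $2$, or when $\Lambda>N^{2\varepsilon-1/2}$. Initially $G=-Z^{-1}\Pi$, up to a negligible error.

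\emph{The entries.} By \eqref{jump}, a flip of $ij$ changes $G_{kl}$ by at most
\[
C\big(|G_{ki}G_{jl}|+|G_{kj}G_{il}|+\Lambda|G_{ki}G_{il}|+\Lambda|G_{kj}G_{jl}|\big)\prec1/N .
\]
By \eqref{basic}, the quadratic variation grows at a rate $\prec N^{-1}h^2+N^{-2}h\prec N^{-3/2}h$. So the martingale part of $G_{kl}$ is $\prec N^{-3/4}$, by \eqref{freedman} and \eqref{ints}.

Lemma~\ref{l:R}(i) now gives $\sum_j|G_{jj}-\mu_j|\prec N^{1/4}$. With \eqref{char}, this is the hypothesis of Lemma~\ref{l:R}(ii), so stopping also at its first failure changes nothing. The martingale part of $\hat G_{kl}$ obeys the same bound as that of $G_{kl}$. Its drift is $\prec N^{-5/8}h$. This proves the first estimate in \eqref{cons}, and shows that the bound on $\Lambda$ is never reached.

\emph{The trace.} The drift of $\Tr DG$ has three parts. The first is $\Tr(DGRG)\prec N^{1/4}\hat mh$. The second is $\Tr(P_IBP_IG)$. It obeys the same bound, because it is at most
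\[
C\sum_{i\in I}\big(\alpha_i\Lambda+|\Gamma'_{ii}|\sqrt{d_i}\,|Ge_i|\big).
\]
Both integrate to $\prec N^{1/4}$.

The third part comes from simultaneous jumps of $D$ and $G$. Let $\nu$ be the total rate of I-I flips, so that $\int\nu\,dt=O^*(N^{3/2})$. By \eqref{jump} and the estimate of the entries, this part equals $-2e^{4\gamma_It}\mu_I^2\nu$, up to an error $\prec N^{-9/8}\nu$. The drift of $Y$ is
\[
\nu-2\sum_{i\in I}\beta_id_i=\nu-4\gamma_IY+O^*(\hat m).
\]
Hence $\int_{-T}^te^{4\gamma_Is}\nu\,ds=e^{4\gamma_It}Y_t+O^*(N)$, which gives the main term in \eqref{cons}.

A flip of $ij$ changes $\Tr DG$ by at most
\[
C\Lambda\,1\{i,j\in I\}+C|(GDG)_{ij}|+C\Lambda\big(|(GDG)_{ii}|+|(GDG)_{jj}|\big)\prec1 .
\]
The quadratic variation grows at a rate $\prec N^{-1}(\nu+\|GDG\|_2^2)\prec\nu/N+\sqrt Nh$. The martingale part is thus $\prec N^{1/4}$, and the second estimate follows.

\emph{All starting points.} Multiply the thresholds in \eqref{freedman} for the resolvent martingales by $N^{6\varepsilon}$. The failure probability for one starting point is then at most $\exp(-N^{5\varepsilon})$. Within distance $N^{-2}$ of our characteristic, the right side of \eqref{char} has Lipschitz constant at most $C\|G\|_2^2/N\le CN^{3\varepsilon}h$. By Gronwall's inequality, nearby characteristics separate by a factor at most $\exp(N^{4\varepsilon})$. A union bound over a net of $\exp(CN^{4\varepsilon})$ starting points now proves the lemma, since moving $Z$ by $N^{-2}$ does not affect \eqref{cons}.
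\end{proof}

\subsection{The density of eigenvalues}

Define
\[
a_N=\frac{\sigma\Delta}{\sqrt N},\qquad b_t=\frac{2e^{4\gamma_It}Y_t}{\sigma N^{3/2}} .
\]
By part (a), $a_N\to a$ and $b_0\to b$ in probability. Since $|Y_t-Y_0|\le n\|A_t-A_0\|$, Lemma~\ref{l:apriori} gives
\begin{equation}\label{bt}
b_t-b_0=O^*(\eta_t^{1/2}N^{-1/4}).
\end{equation}
Let $\zeta_N$ be the function \eqref{zeta} with coefficients $a_N,b_0$. Fix a large constant $C_0$, and call $w$ \emph{stable} if
\begin{gather*}
C_0^{-1}\le|w|\le C_0,\qquad|\zeta_N(w)|\le C_0,\qquad\min(\Im w,\Im\zeta_N(w))\ge N^{-\varepsilon/2},\\
\Re[(1+w^2)\zeta_N'(w)]\ge C_0^{-1}.
\end{gather*}
Define the curve $Z_t(w)$ and the constants $\mu_I,\mu_E$ by
\begin{equation}\label{curve}
z_I=\zeta_N(w)-\frac{\tau_t}w,\qquad z_E=\zeta_N(w)+1+\tau_tw,\qquad \mu_I=\frac w{\sigma\sqrt N},\qquad\mu_E=-\frac1{w\sigma\sqrt N}.
\end{equation}
Then $\dot z_I=-2\theta\mu_E$ and $\dot z_E=-2\theta\mu_I$.

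\begin{lemma}\label{l:law}
With high probability, for all stable $w$ and all $t\in[-T,0]$, the resolvent at $Z_t(w)$ satisfies $G_{kl}-\mu_k\delta_{kl}\prec N^{-5/8}$.
\end{lemma}

\begin{proof}
Solve \eqref{char} backwards from the point $Z_t(w)$ at time $t$. The solution exists down to time $-T$, because its imaginary parts increase. Write its components at time $-T$ as $-1/(\mu_I(1+\xi_I))$ and $-1/(\mu_E(1+\xi_E))$. The solution and $\xi=(\xi_I,\xi_E)$ depend continuously on $t$. For $t=-T$ we have $\xi=O(N^{-1/2})$.

Suppose that, for a given $t$, this characteristic is admissible and $|\xi|\le N^{-1/10}$. By Lemma~\ref{l:cons}, $g_I$ and $g_E$ equal $\mu_I(1+\xi_I)$ and $\mu_E(1+\xi_E)$ along it, up to errors $\prec N^{-5/8}$. At time $s$ it is therefore within $CN^{-1/10}\eta_s$ of $Z_s(w)$, so it is admissible with room to spare. Integrating the first equation of \eqref{char} gives $(1+\xi_I)^{-1}-1-\theta_t\xi_E\prec N^{-1/8}$, and so
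\begin{equation}\label{first}
\xi_I+\theta_t\xi_E\prec N^{-1/8}.
\end{equation}

For a second relation, take the traces of $(H-Z)G=\Pi$ over $I$ and over $E$, and subtract. The cross terms cancel, leaving the exact identity
\[
\Tr DG-Nz_Ig_I+Nz_Eg_E=\Delta .
\]
Multiply by $\sigma/\sqrt N$, and use \eqref{cons} and \eqref{bt}. This gives
\[
b_0w^2(1+\xi_I)^2+z_Iw(1+\xi_I)+\frac{z_E}w(1+\xi_E)+a_N\prec\eta_tN^{-1/8}.
\]
The left side vanishes at $\xi=0$, by the definition of $\zeta_N$. Inserting \eqref{curve} and \eqref{first}, we obtain
\[
\Big[(1+\theta_t)\tau_t+\frac{\zeta_N+1}w-\theta_t(2b_0w^2+\zeta_Nw)\Big]\xi_E\prec\eta_tN^{-1/8}.
\]
Differentiating the cubic gives
\begin{equation}\label{deriv}
\frac{\zeta_N+1}w-2b_0w^2-\zeta_Nw=(1+w^2)\zeta_N'(w).
\end{equation}
Since $1-\theta_t=O(\tau_t/\sqrt N)$ and $w$ is stable, the bracket has real part at least $c\eta_t$. Hence $\xi\prec N^{-1/8}$. Both suppositions have been strictly improved, so by continuity they hold for every $t$. The result follows from \eqref{cons}.
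\end{proof}

We can now prove (b). At time $0$, with $z=\zeta_N(w)$, the matrix $G$ is the resolvent $G(z)$ of the compression of $A$ to $\mathcal V$. The function $\zeta_N$ has a simple pole at $w=i$. Take a large constant $y_0$. Each $z$ with $|z-iy_0|<1$ is then the image of a point $w$ near $i$. This point is stable, because \eqref{deriv} equals $-2iz+O(1)$ there.

The functions $\sigma\sqrt Ng_I(z)$ and $\sigma\sqrt Ng_E(z)$ map the upper half-plane to itself. By Lemma~\ref{l:law} they converge on this disc. By Vitali's theorem, they converge in probability on the whole half-plane, to $w(z)$ and $-1/w(z)$. Here $w(z)$ solves \eqref{cubic} with $\lambda=z$, and $\Im w(z)>0$. Consequently $\sigma N^{-1/2}$ times the eigenvalue counting measure converges vaguely to the measure associated with $w-1/w$ by Stieltjes inversion.

If $\delta=0$, then $w=i\sqrt{(z+1)/z}$, and inversion gives \eqref{rho}. If $\delta>0$, then $w(z)$ extends continuously to the real line. Its boundary value cannot be a real point at which $\zeta'<0$, since such a root moves into the lower half-plane. This excludes $w=0$, so $w-1/w$ is continuous too. It also excludes the real root of \eqref{cubic} whenever the other two are non-real. Inversion again gives \eqref{rho}.

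By interlacing, the eigenvalue counts of $A$ and $A-J$ differ from those of the compression by $O(1)$. This proves (b).

\subsection{Absence of eigenvalues in the gap}

Let $\delta<\delta_c$, and let $w$ range over a compact subinterval of $(w_-,w_+)$. With high probability $\zeta_N'\ge c$ there. Both components of $\partial_wZ_t(w)$ then lie between $c\eta_t$ and $C\eta_t$. Put $y=N^{-\varepsilon/4}$. The point $w+iy$ is stable, and both components of $\Im Z_t(w+iy)$ are comparable to $y\eta_t$. Lemma~\ref{l:law} gives $\Im G_{ii}\le CyN^{-1/2}$ at this point. So \eqref{ward} gives
\begin{equation}\label{sharp}
|Ge_i|^2\le Ch,
\end{equation}
with no power of $N^\varepsilon$.

The curves \eqref{curve} are not adapted, since they involve $b_0$. We therefore round $b_0$ and $w$ to multiples of $N^{-2}$, which does not affect our estimates. Each of the $O(N^4)$ possible rounded curves is adapted. We stop it when \eqref{sharp} or the conclusion of Lemma~\ref{l:law} fails, and let $\hat G$ be given by Lemma~\ref{l:R}(ii).

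\emph{Growth of high moments.} Fix an integer $k>16/\varepsilon$ and put
\[
\mathcal G=\begin{pmatrix}0&\hat G\\ \hat G^*&0\end{pmatrix},\qquad\Phi=\Tr\mathcal G^{2k}.
\]
Let $\mathcal J_{ij}$ be the jump of $\mathcal G$ when $ij$ flips. Since $\sum r_{ij}UU^T\le C$, equations \eqref{jump} and \eqref{sharp} give
\[
\|\mathcal J_{ij}\|_2\le Ch,\qquad\sum_{i<j}r_{ij}\mathcal J_{ij}^2\le Ch\,\mathcal G^2 .
\]
Expand $\Tr(\mathcal G+\mathcal J)^{2k}$. A word with $l\ge2$ factors $\mathcal J$ has trace of modulus at most
\[
\|\mathcal J\|_2^{l-2}\,\Tr\big(|\mathcal G|^{2k-l}\mathcal J^2\big).
\]
To see this, work in an eigenbasis of $\mathcal G$, and replace $\mathcal J$ by the matrix $\mathcal A$ of the moduli of its entries. The weighted arithmetic-geometric mean inequality collects all powers of $|\mathcal G|$ in one place. Then use $(\mathcal A^l)_{ii}\le\|\mathcal J\|_2^{l-2}(\mathcal J^2)_{ii}$.

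After summing over flips, such a word contributes at most
\[
(Ch)^{l-1}\Tr|\mathcal G|^{2k-l+2}\le C_kh\,(\Phi+nh^{2k})
\]
to the drift of $\Phi$. The first order terms contribute at most $C_k\|\hat R\|\|\hat G\|\Phi\le h\Phi$. So the drift of $\Phi$ is at most $C_kh(\Phi+\eta_t^{-2k})$.

By \eqref{ints}, we can cut $[-T,0]$ into a bounded number of intervals $[t',t'']$ on which $C_k\int h\le\log N$. Gronwall's and Markov's inequalities then give
\[
\Phi(t'')\le N^6\big(\Phi(t')+\eta_{t''}^{-2k}\big)
\]
outside an event of probability $N^{-5}$. With high probability this holds for all the intervals and all the rounded curves. Thus, at the points $Z_t(w+iy)$,
\begin{equation}\label{step}
\|G(t')\|=O(1/\eta_{t'})\quad\text{implies}\quad\|G(t'')\|\le N^{4/k}/\eta_{t''}=o\big(1/(y\eta_{t''})\big).
\end{equation}

\emph{Induction over the intervals.} Suppose that $H_{t'}-Z_{t'}(w)$ is invertible for all real $w$ in some interval. This is true at $t'=-T$. The eigenvalues of this matrix decrease in $w$ at speed at least $c\eta_{t'}$. So its inverse has norm $O(1/\eta_{t'})$ on an interval that is smaller by any fixed margin. The same bound then holds at $w+iy$.

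If $H_{t''}-Z_{t''}(w)$ were singular at a point of the smaller interval, we would have $\|G(t'')\|\ge c/(y\eta_{t''})$ at $w+iy$. This contradicts \eqref{step}. There are boundedly many steps, and the margins can be as small as we like. At time $0$ we conclude that
\begin{equation}\label{compress}
\|G(\lambda)\|=O(1),\quad\text{uniformly on any given compact subset of }(\lambda_-,\lambda_+).
\end{equation}

\emph{The two remaining directions.} Let $U_0$ be the $n\times2$ matrix whose columns are the normalized indicators of $I$ and $E$. Put $V_t=\Pi A_tU_0$, so that $\|V_t\|=O^*(\sqrt N)$. For $\iota\in\{0,1\}$,
\[
Q=U_0^T(A-\iota J-\lambda)U_0=N\begin{pmatrix}-\iota&f-\iota\\ f-\iota&1-\iota\end{pmatrix}+O^*(\sqrt N),
\]
so $\|Q^{-1}\|\le C/N$. By the Schur complement formula, $A-\iota J-\lambda$ is invertible if $\|G(\lambda)V_0Q^{-1}V_0^T\|<1$. It is therefore enough to prove that $\|G(\lambda)V_0\|\prec N^{3/8}$.

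Take $t_0=-N^{3/4}$. Then $\|V_0-V_{t_0}\|=O^*(N^{3/8})$. By \eqref{compress} and the resolvent identity, it suffices to show that $|G(z)v|\prec N^{3/8}$ for each column $v$ of $V_{t_0}$ and a single bounded $z$.

Fix $w$ near $i$ with $\zeta(w)=iy_0$. Follow the curve \eqref{curve} from time $t_0$, with $b_0$ replaced by $b_{t_0}$. This curve is adapted. By \eqref{bt} it lies within $O^*(N^{-1/8})$ of the original one. By \eqref{basic}, it therefore satisfies the conclusion of Lemma~\ref{l:law}, and we stop it if this fails. With $\hat G$ from Lemma~\ref{l:R}(ii), let
\[
\psi=\Im v^T\hat Gv\ge c\eta_t|\hat Gv|^2 .
\]
The drift of $\psi$ is at most $\|\hat R\||\hat Gv|^2\prec N^{-1/8}h\psi$. Its initial value is at most $C|v|^2/\eta_{t_0}\prec N^{3/4}$. By \eqref{ints} and Markov's inequality, $\psi(0)\prec N^{3/4}$ with high probability. This is the required bound. It proves (c), and completes the proof of the theorem.

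\section{Summary and outlook}

In the regime \eqref{regime}, the gap of a random split graph persists in the steady state of a network with generic preferred degrees. It is unchanged if $|N_I-N|\ll\sqrt N$, and it closes when the imbalance reaches an explicit multiple of $\sqrt N$. The eigenvalues of order one depend on the stationary state only through the density of cross-links and the number of exceptional links within a group.

Several questions remain. Our proof needs $p,p'>0$, so it covers neither bounded preferred degrees nor the XIE limit itself. It does not describe eigenvalues within $o(1)$ of the edges of the gap, where the tightly bound eigenvalue of~\cite{BZ} lies. Nor does it give level statistics. The analogy with~\cite{BH} suggests Pearcey-type statistics at $(\delta_c,\lambda_c)$, but a proof would require control on much finer scales.

\appendix
\section{Appendix}

Here we prove the three lemmas of Section~\ref{s:deg}.

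\subsection{Proof of Lemma~\ref{l:few}}

We first show that most members of a group have nearly the same degree. Fix a small $\epsilon>0$, and $s_*$ with $3e^{-s_*/3}<\epsilon$. Let $x_{ij}$ solve \eqref{dA} without the martingale, for all $i,j$ including $i=j$, starting from $x=A$ at time $-s_*N$. The coefficients are those of the actual network. Then $0\le x_{ij}\le1$.

The off-diagonal part $W$ of $A-x$ satisfies $dW=-(\Gamma W+W\Gamma)dt+dM$, where $\Gamma=\diag(\gamma_i)$. Variation of constants and integration by parts give $\|W\|\le C\sup\|M\|$. So, by \eqref{freedman}, the errors $\mathsf e_i=k_i-\sum_jx_{ij}$ satisfy
\begin{equation}\label{e}
\sum_i\mathsf e_i^2=O^*(N^2)
\end{equation}
throughout the interval, except with probability $O(N^{-10})$.

For a row $x$ and a preferred degree $\kappa$, define
\[
F^-_j(x)=\frac{x_j}{\max(\sum_lx_l,\kappa)},\qquad F^+_j(x)=\frac{1-x_j}{\max(n-\sum_lx_l,n-\kappa)} .
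\]
With the upper sign when $i$ adds and the lower sign when it cuts,
\begin{equation}\label{row}
\dot x_{ij}=\alpha_j-\gamma_jx_{ij}\pm F_j^\pm(x_i)+O\big((1+|\mathsf e_i|)/N^2\big).
\end{equation}
For two rows $x,x'$, let $\mathcal S=\{j:x_j>x_j'\}$. The row $x$ has at least as much mass as $x'$ on $\mathcal S$, and at most as much outside it. It follows that
\begin{equation}\label{mono}
0\le\sum_{\mathcal S}F_j^-(x')\le\sum_{\mathcal S}F_j^-(x)\le1,\qquad0\le\sum_{\mathcal S}F_j^+(x)\le\sum_{\mathcal S}F_j^+(x')\le1 .
\end{equation}

Call $i$ regular if $\int\mathsf e_i^2dt+N\mathsf e_i(0)^2\le N^{14/5}$. By \eqref{e}, at most $N^{1/4}$ individuals are not regular. For regular $i,i'$ in the same group, put
\[
\Psi_\pm=\frac1N\sum_j(x_{ij}-x_{i'j})_\pm .
\]
We claim that $\Psi_\pm(0)\le\epsilon$ for large $N$, on every trajectory.

Suppose not, and take a sequence of counterexamples. Measure time in units of $N$. Let $\mathcal U$ be the time integral of $1\{i\text{ adds}\}-1\{i'\text{ adds}\}$. The functions $\Psi_\pm$ and $\mathcal U$ are uniformly Lipschitz, so we may pass to uniform limits. Integrate \eqref{row} over $[s,s+u]$, with the rows and the set $\mathcal S$ frozen at time $s+u$. By \eqref{mono}, the limits satisfy
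\[
\Psi_+(s+u)\le\Psi_+(s)-\tfrac u3\Psi_+(s+u)+2\big(\mathcal U(s+u)-\mathcal U(s)\big)_++O(u^2).
\]
The same holds with $i$ and $i'$ exchanged. Hence $\Psi_\pm'\le-\Psi_\pm/3+2(\mathcal U')_\pm$ almost everywhere.

On the set where $\Psi_+>\Psi_-$, regularity gives $k_i>k_{i'}$ outside a set of times of vanishing measure, so $\mathcal U'\le0$. Likewise $\mathcal U'\ge0$ where $\Psi_->\Psi_+$. On the set where $\Psi_+=\Psi_-$, the two derivatives agree almost everywhere, and one of $(\mathcal U')_\pm$ is zero. So $\Psi=\max(\Psi_+,\Psi_-)$ satisfies $\Psi'\le-\Psi/3$ almost everywhere. Thus $\Psi(0)\le3e^{-s_*/3}<\epsilon$, a contradiction.

It follows that all but $N^{1/4}$ degrees lie within $2\epsilon N$ of their group mean, $\bar k_I$ or $\bar k_E$. Now $2L=N_I\bar k_I+N\bar k_E$ and $N\bar k_E-N_I\bar k_I\le N^2$. Therefore, except with probability $O(N^{-10})$,
\[
m_I>N^{1/4}\ \Rightarrow\ \frac L{N^2}\le p+\frac12+3\epsilon,\qquad m_E>N^{1/4}\ \Rightarrow\ \frac L{N^2}\ge\frac32-p'-3\epsilon .
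\]
These two ranges are separated, since $p+p'<1$. For smooth $\varphi$ with values in $[0,1]$, stationarity applied to a primitive of $\varphi$ gives
\[
\mathbb E\big[\varphi(L/N^2)(2m_I-2m_E-\Delta)\big]=O(1/N).
\]
Taking $\varphi$ equal to $1$ on one range and $0$ on the other bounds $\mathbb E\,m_I$ and $\mathbb E\,m_E$ as claimed. For $\delta>0$, take $\varphi=0$ on the first range and $\varphi=1$ above $p+\frac12+4\epsilon$. Then $\Delta\,\mathbb E\varphi\le CN^{1/4}$, which gives the claim about $L$. Finally, by \eqref{dA}, the drift of $Y$ is at most $Cm-2Y/n$. Its mean is zero, which gives the bound on $\mathbb E\,Y$. \qed

\subsection{Proof of Lemma~\ref{l:apriori}}

By \eqref{freedman}, we may assume that $M$ and the martingale parts of all degrees have increments $O^*(\sqrt{1+t-s})$ on every interval $[s,t]\subset[-3T,0]$. We may also assume that the martingale parts of the total link counts are $O^*(N)$.

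We use the following relaxation bound repeatedly. Suppose that $d\xi\le-\gamma\xi\,dt+dF$, with $\gamma\ge1/n$, and that $|\xi|\le N^3$ initially. After a time $T/10$, $\xi$ is then at most $1$ plus the oscillation of $F$. For matrix equations the same holds in norm. Each use shortens the time interval by $T/10$, and we lose less than $2T$ in all.

\emph{Averages.} The hypothesis on $m$ implies that $L$ changes by $O^*(N^{3/2})$. The drift bound $Cm-2Y/n$ gives $Y=O^*(N^{3/2})$, and the same holds for the number of missing E-E links. Hence $\bar k_I=fN+O^*(\sqrt N)$ and $\bar k_E=(1+f)N+O^*(\sqrt N)$.

Start the matrix $x$ of the previous proof at time $-3T$. The bound \eqref{e} still holds. For any two members of a group, \eqref{row} and \eqref{mono} give
\[
\frac{d}{dt}(N\Psi_+)\le-\frac{N\Psi_+}n+C(\chi_i+\chi_{i'})+\frac CN(1+|\mathsf e_i|+|\mathsf e_{i'}|).
\]
Averaging over pairs, we find that the mean absolute deviation of the degrees in each group is $O^*(\sqrt N)$. At some time fewer than half of the introverts are contrary. So $fN\ge\kappa_I-O^*(\sqrt N)$. In particular, $f$ is bounded away from $0$ and $1$.

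Let $\mathcal E$ be the sum over all $j$ of the distances from $(\alpha_j,\gamma_j)$ to $(0,\gamma_I)$ for $j\in I$, and to $(\gamma_E,\gamma_E)$ for $j\in E$. Then $\mathcal E=O^*(N^{-1/2}+m/N)$, so $\int\mathcal E\,dt=O^*(\sqrt N)$.

\emph{Individual degrees.} Let $k_i^\times$ count the cross-links at $i$. For $j\in E$, the drift of $k_j^\times$ is at most $-\gamma_I(k_j^\times-fN)+O(\mathcal E)$. So $k_j\le(1+f)N+O^*(\sqrt N)<\kappa_E$, and no extrovert is contrary. Missing E-E links are then never created, and each is filled at rate at least $2/n$. After a time $T/10$ the clique is complete, except with probability $O(N^{-10})$. The bound on the drift is now an equality, which gives (ii) for extroverts.

For $i\in I$, the drift of $k_i^\times$ is
\[
-\gamma_E(k_i^\times-fN)+u_i+O(\mathcal E),\qquad\text{where }\chi_i\le u_i\le2\chi_i+Cd_i/N .
\]
After relaxation, this gives
\begin{equation}\label{kx}
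k_i^\times(t)-fN=\int^te^{-\gamma_E(t-s)}u_i(s)\,ds+O^*(\sqrt N).
\end{equation}
When $\chi_i(t)=1$, the left side is at most $O^*(\sqrt N)$. Apply this at the last contrary moment in each interval of length $N$. We get $\int\chi_i\,dt=O^*(\sqrt N)$. The drift of $d_i$ is at most $\chi_i+\mathcal E-d_i/n$, so $d_i=O^*(\sqrt N)$. Returning to \eqref{kx} completes (i) and (ii).

\emph{Short intervals.} The drift of $k_i$ is now at least $2\chi_i-O^*(N^{-1/2})$. Therefore
\[
2\int_s^t\chi_i\le k_i(t)-k_i(s)+O^*(\sqrt{1+t-s}).
\]
Let $s$ be the start of a contrary spell, so that $k_i(s)=\lfloor\kappa_I\rfloor$, and let $t$ be any later contrary moment. Then $k_i(t)\le k_i(s)$. In particular each spell lasts $O^*(1)$, and (iii) follows.

\emph{Norms.} The drift of $X_{ij}$ is $-(\gamma_I+\gamma_E)(X_{ij}-f)+O^*(N^{-3/2}+\chi_i/N)$. By (iii), the error integrates over $[s,t]$ to a matrix of norm $O^*(\sqrt{1+t-s})$. This gives the bound on $X-fJ$, and then the bound on $X_t-X_s$.

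By (ii) and (iii), the flip rates in a row of $A_{II}$ have total integral $O^*(\sqrt{1+t-s})$. By \eqref{freedman}, the number of flips in the row obeys the same bound. This completes the estimate of $A_t-A_s$. It also shows that the martingale part of $A_{II}$ has norm $O^*(N^{1/4})$.

The drift of $\Pi A_{II}\Pi$ is $-2\gamma_I\Pi A_{II}\Pi$, plus the projection of $-2\diag(\alpha_i)P_I-\Gamma'A_{II}-A_{II}\Gamma'$. The diagonal term has integral $O^*(N^{-1/2})$. Any time integral of $\Gamma'A_{II}$ has absolute row sums $O^*(1)$ and absolute column sums $O^*(\sqrt N)$. Its norm is thus $O^*(N^{1/4})$. Relaxation now gives the remaining bound in (iv). \qed

\subsection{Proof of Lemma~\ref{l:Y}}

In this proof we write $p$ for $\kappa_I/N$ and $\delta$ for $\Delta/\sqrt N$. Put $u=1/p$, $v=1/(1-p)$ and $q=1/(2(2-p))$. Use the time $s=t/N$, and for $i\in I$ let
\[
x_i=\frac{k_i-\kappa_I}{\sqrt N},\qquad y_i=\frac{d_i}{\sqrt N},\qquad d\ell_i=2\sqrt N\,1\{x_i<0\}\,ds .
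\]
A bar denotes the average over $I$, and a tilde the deviation from that average. When the extroverts form a clique,
\[
l:=\bar x-\frac{\bar y}2=\frac{L-\binom N2-N_I\kappa_I}{N_I\sqrt N}.
\]

\emph{Linear equations.} Suppose that Lemma~\ref{l:apriori} applies and that $l=O^*(1)$. The extroverts add links to $i$ at rate $\sum_{j\in E}(1-A_{ij})\alpha_j$, and these rates sum to $N$. Since $\alpha_j-\gamma_E=O^*(N^{-3/2})$ and $\|X-fJ\|=O^*(\sqrt N)$, this rate equals $N/N_I-\gamma_E\tilde k_i^\times$, with root mean square error $O^*(1/N)$.

Other introverts add links to $i$ at rate $2qm/N$ and cut its links at rate $ud_i/N$. The individual $i$ adds I-I links at rate $2q\chi_i$ and cuts them at rate $ud_i/N$. Since $\|A_{II}\|=O^*(\sqrt N)$, these four formulas have root mean square error $O^*((1+\sqrt m)/N)$. Hence
\begin{equation}\label{lin}
\begin{aligned}
dx_i&=d\ell_i+q\,d\bar\ell-[\delta+uy_i+v(\tilde x_i-\tilde y_i)]\,ds+dW_i+\text{error},\\
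dy_i&=q\,d\ell_i+q\,d\bar\ell-2uy_i\,ds+dW_i'+\text{error}.
\end{aligned}
\end{equation}
Here $W_i$ and $W_i'$ are martingales. In the root mean square norm, the errors have total variation $O^*(N^{-1/4})$ on each unit interval.

\emph{A contracting norm.} In the coordinates $(\tilde x_i,\tilde y_i-q\tilde x_i)$, the linear drift is a $2\times2$ matrix with determinant $2uv>0$. Its diagonal entries are $-(1-q)v-qu$ and $-(2-q)u-qv$, both negative. Any such matrix is strictly dissipative for some diagonal weight $(1,\omega)$. Indeed, if its off-diagonal entries $B_{12},B_{21}$ are non-zero, take $\omega=|B_{12}/B_{21}|$. Otherwise take $\omega$ very small or very large.

For $\mathbf x=(x_i,y_i)_{i\in I}$, define
\[
|\mathbf x|^2=\overline{\tilde x^2+\omega(\tilde y-q\tilde x)^2}+l^2+\frac{\bar y^2}{4q}.
\]
This norm is equivalent to the root mean square norm. Direct substitution in \eqref{lin} gives two facts about the associated inner product.
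\begin{enumerate}
\item[(1)] The product of $\mathbf x$ with the $d\ell$ terms is $\overline{x\,d\ell}\le0$.
\item[(2)] The product of $\mathbf x$ with the $ds$ terms is at most $-[\delta l+c(|\mathbf x|^2-l^2)]\,ds$.
\end{enumerate}

By Lemma~\ref{l:apriori}(iii), $l\ge-\bar y/2-o(1)$. So the bound in (2) is at most $(C-\delta|\mathbf x|)ds$. Jumps of $\mathbf x$ have norm $O(1/N)$ and total rate $O(N^2)$. For $F=(1+|\mathbf x|^2)^{1/2}$ we therefore get
\begin{equation}\label{lyap}
dF\le(C/F-\delta)\,ds+d(\text{martingale})+\text{error}.
\end{equation}
Each $i$ is involved in jumps at rate $O(N)$. Such a jump changes $F$ through the coordinates of $i$ by at most $CN^{-3/2}(1+(|x_i|+|y_i|)/F)$. So the martingale has quadratic variation $O(1/N)$ per unit time. With high probability it stays $o(1)$ for $s\le N^{3/4}$.

\emph{Tightness.} Let $\Theta_t=N^{-3/2}\int_{t-3T}^tm$. We may apply Lemma~\ref{l:apriori} to all integer shifts of its time interval up to $t=N^{7/4}$, with $\Theta=2\log^2N$ and with $\Theta=N^{\epsilon_0}$. We take $\epsilon_0$ so small that the errors in \eqref{lin} are $o(1)$. By Lemma~\ref{l:few}, with high probability $\Theta_0\le\log^2N$ and $L(0)/N^2$ is below $L_*$ by a fixed margin.

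Let $C_1$ be large. As long as $\Theta_t\le2\log^2N$ and $l>\log^{C_1}N$, Lemma~\ref{l:apriori} shows that nobody is contrary. Then $\Theta_t$ cannot increase, and $L$ is a random walk with drift $-\Delta$. So by a time $t=O(N^{3/2})$ we have $l\le\log^{C_1}N$. At the first such moment, $F$ is at most a power of $\log N$.

From then on, \eqref{lyap} holds until $F$ or $\Theta_t$ reaches $N^{\epsilon_0}$. It keeps $F$ below a power of $\log N$. By \eqref{lin}, $dl=d\bar\ell-\delta\,ds$ up to negligible terms, so $\Theta_t$ also stays below a power of $\log N$. Hence neither reaches $N^{\epsilon_0}$, and \eqref{lyap} drives $F$ below a constant and keeps it there. By stationarity, there is a constant $C$ such that, for each fixed $s_*$,
\begin{equation}\label{tight}
\sup_{0\le s\le s_*}|\mathbf x|\le C\quad\text{with high probability}.
\end{equation}
In particular $f_\times\to p$. The equation for $y_i$ also shows that the mean square of $\ell_i(s_*)-\ell_i(0)$ is bounded in terms of $s_*$.

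\emph{Concentration.} On $[0,s_*]$, the quadratic variation of each $W_i$ tends to $2s$. The covariations, the jumps and the martingales $W_i'$ tend to zero. By the martingale central limit theorem~\cite[Theorem 7.1.4]{EK}, any two of the $W_i$ converge to independent Brownian motions of variance $2s$. So the empirical distribution of the paths $W_i$ converges in probability to the law of this Brownian motion. Also $\mathbb E\sup|W_i|^4$ is bounded.

Take a second, independent stationary network, marked by $\circ$. By the last paragraph, we can relabel its introverts so that the mean square of $\sup|W_i-W_i^\circ|$ tends to zero in probability. Relabelling does not change $\bar y^\circ$. Subtract the two copies of \eqref{lin}, and let $\mathbf w$ collect the differences of the martingales and errors. The path $\mathbf x-\mathbf x^\circ-\mathbf w$ is absolutely continuous. Moreover
\[
(x_i-x_i^\circ)(d\ell_i-d\ell_i^\circ)\le0 .
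\]
Differentiate $|\mathbf x-\mathbf x^\circ-\mathbf w|^2$ and use (1) and (2), in which $\delta$ now cancels. The terms containing $\mathbf w$ integrate to $o(1)$, by the Cauchy--Schwarz inequality, \eqref{tight} and the bound on the $\ell_i$. With high probability we obtain
\[
\int_0^{s_*}(\bar y-\bar y^\circ)^2ds\le C,
\]
where $C$ does not depend on $s_*$. By stationarity, $\mathbb E\min\{(\bar y-\bar y^\circ)^2,1\}\le C/s_*+o(1)$. Since $s_*$ is arbitrary and the copies are independent, $\bar y$ differs from its median by $o(1)$ in probability.

Finally, \eqref{lin} and \eqref{tight} give
\[
2u\int_0^{s_*}\bar y\,ds=2q\,[\bar\ell(s_*)-\bar\ell(0)]+O(1)=2q\delta s_*+O(1).
\]
So the median tends to $q\delta/u=p\delta/(2(2-p))$. Since $\bar y=2Y/(N_I\sqrt N)$, the lemma follows. \qed

\end{document}
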